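\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Vs}{V^{*}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Identification of Latent Group Effects
under Conditional Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Kurbucz (2026) showed that the coefficient $\tau$ on an unobserved group
indicator $G$ is a ratio of observable moments when a score $p$ with
$\E[G\mid p,X]=p$ is available and is not a function of the covariates $X$.
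The original proof decomposes the outcome residual, and a later argument
passes through a partially linear regression. We give a proof that needs
neither. It consists of three equalities between conditional covariances.
The first is a definition, and the other two apply the same one-line
computation to the two model assumptions. The proof gives the whole theorem
under a first-moment condition, and it establishes the moment identity
conditionally on $X$. A three-point example shows that the three equalities
can hold when all the structural formulas of the two earlier arguments fail.
\end{abstract}

\begin{keyword}
latent groups \sep identification \sep conditional calibration \sep
conditional covariance
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
\noindent
Many data sets record an outcome but omit the group labels across which one
would like to compare it. Often a probability of membership is available
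instead. A lending audit, for example, may have loan terms $Y$ and credit
characteristics $X$ for each applicant, while race $G$ is represented only by
a probability $p$ computed from surname and address \citep{elliott2009}.

\citet{kurbucz2026a} proved that such a score can suffice. Suppose that
membership shifts the conditional mean of $Y$ by a constant $\tau$, that the
score has no further bearing on that mean, and that the score is calibrated
given $X$. The main result of that paper, its Theorem~1, states that
\[
  \E\bigl[(2p-1)(Y-\E[Y\mid X])\bigr]=2\tau\,\E[\Var(p\mid X)] .
\]
This determines $\tau$ unless the last expectation is zero.

The question here is \emph{how little must be computed to reach this
identity}. Because $\E[Y\mid X]$ appears in the statement, it is natural to
begin by solving the model for it. That step can be dropped. The only role of
$\E[Y\mid X]$ is to make the left side an expected conditional covariance
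with $p$, and each assumption names an error term that is uncorrelated with
$p$ given $X$.

This note makes two contributions. The first is the resulting proof, which
has no preliminary lemmas and uses only the basic rules of conditional
expectation. The second is an example showing that the omitted steps are not
implicit in the ones that remain. The theorem was already elementary, and the
gain claimed is economy of argument rather than a new technique.

Three strands of earlier work are relevant. The first is the \emph{residual
decomposition} by which \citet{kurbucz2026a} proves the theorem, in two
lemmas followed by a three-step calculation. That paper also interprets the
result as an instrumental-variables formula. For this purpose it proves
$\Cov(G,p\mid X)=\Var(p\mid X)$ (its Lemma~A.2), although its proof of the
theorem does not invoke that lemma. This identity is the last of our three
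equalities and is derived again below. Our argument can be read as turning
that interpretation into the proof. \citet{kurbucz2026b} applies the theorem
without reproving it.

The second strand is \emph{regression calibration}
\citep{berkson1950,carroll2006}, in which a latent regressor is replaced by
its conditional mean. \citet{mccartan2023} and \citet{fisher2025} identify
racial disparities in this way. For the present model, with any number of
classes, \citet{kurbucz2026c} observes that $\E[Y\mid p,X]$ is partially
linear, so that the partialling-out argument of \citet{robinson1988} applies.
This is the simplest earlier route to the full theorem that we know of.

The third strand works with \emph{covariance formulas} and is the closest in
spirit. Without covariate adjustment, \citet{elzayn2023,elzayn2025} show that
the slope $\Cov(Y,p)/\Var(p)$ equals the group gap plus the remainder
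$\E[\Cov(Y,p\mid G)]/\Var(p)$. For constant $X$ the identification formula
follows from theirs. It is also standard to express a partially linear
coefficient as an expected conditional covariance over an expected conditional
variance \citep[see][]{vansteelandt2022}. We take the covariance viewpoint
from this literature, but use none of its results.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:ident} the
theorem. Section~\ref{sec:compare} compares the argument with its
predecessors, and Section~\ref{sec:conclusion} concludes. The proofs are
collected in the Appendix.

\section{Model and Assumptions}
\label{sec:model}
\noindent
The setting and notation follow \citet{kurbucz2026a}. One probability space
carries a real outcome $Y$, covariates $X$ in an arbitrary measurable space,
a score $p\in[0,1]$ and an indicator $G\in\{0,1\}$. Only $(Y,X,p)$ is
observed. Equalities between random variables are meant almost surely. Put
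$m(X):=\E[Y\mid X]$, $r(X):=\E[p\mid X]$ and
\[
  \Vs:=\E[\Var(p\mid X)]=\E\bigl[(p-r(X))^{2}\bigr].
\]

\begin{assumption}[Structural conditional mean]
\label{ass:mean}
$\E[Y\mid G,p,X]=\mu(X)+\tau G$ for some measurable $\mu$ and some real
$\tau$.
\end{assumption}

\begin{assumption}[Conditional calibration]
\label{ass:cal}
$\E[G\mid p,X]=p$.
\end{assumption}

\begin{assumption}[Non-degenerate residual variation]
\label{ass:var}
$\Vs>0$.
\end{assumption}

\begin{assumption}[Integrability]
\label{ass:int}
$\E|Y|<\infty$.
\end{assumption}

The first three assumptions are the original ones. The fourth is weaker: the
original theorem is stated under $\E[Y^{4}]<\infty$, with a comment that
second moments suffice.

For bounded $H$ and integrable $U$, the conditional covariance is obtained by
centring either factor:
\begin{equation}
\begin{aligned}
  \Cov(H,U\mid X)&:=\E\bigl[H\,(U-\E[U\mid X])\bigm| X\bigr]\\
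  &\phantom{:}=\E\bigl[(H-\E[H\mid X])\,U\bigm| X\bigr].
\end{aligned}
\label{eq:cov}
\end{equation}
Both expressions expand to $\E[HU\mid X]-\E[H\mid X]\,\E[U\mid X]$. The
covariance is bilinear, and it is zero if either argument is a function
of~$X$.

\section{Identification}
\label{sec:ident}

\begin{theorem}[Moment identity and point identification]
\label{thm:main}
Let Assumptions~\ref{ass:mean}, \ref{ass:cal} and~\ref{ass:int} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E[(2p-1)(Y-m(X))]=2\tau\Vs$.
\item Under Assumption~\ref{ass:var} as well,
\[
  \tau=\frac{\E[(2p-1)(Y-m(X))]}{2\Vs},
\]
and the law of $(Y,X,p)$ therefore determines $\tau$.
\end{enumerate}
\end{theorem}

This is Theorem~1 of \citet{kurbucz2026a} with the weaker moment condition.
The proof, in Appendix~\ref{app:main}, takes the expectation of
\begin{equation}
\begin{aligned}
  \E\bigl[(2p-1)(Y-m(X))\bigm| X\bigr]
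  &=2\Cov(p,Y\mid X)     &&\text{(definition)}\\
  &=2\tau\Cov(p,G\mid X) &&\text{(Assumption~\ref{ass:mean})}\\
  &=2\tau\Var(p\mid X)   &&\text{(Assumption~\ref{ass:cal}).}
\end{aligned}
\label{eq:chain}
\end{equation}
In a conditional covariance with the score, the first assumption replaces $Y$
by $\tau G$, and the second replaces $G$ by $p$.

\begin{remark}[Heterogeneous effects]
Suppose the coefficient in Assumption~\ref{ass:mean} is an integrable
function $\tau(X)$. It factors out of the conditional covariance just as a
constant does, so~\eqref{eq:chain} holds with $\tau(X)$ in place of $\tau$.
Hence $\tau(X)$ is identified on the event $\{\Var(p\mid X)>0\}$. Taking
expectations recovers the variance-weighted estimand of
\citet[Remark~4]{kurbucz2026a}.
\end{remark}

\section{The Covariance Argument and the Earlier Proofs}
\label{sec:compare}
\noindent
Write $z=2p-1$, $R=Y-m(X)$ and $a=p-r(X)$. The two earlier routes to the full
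theorem draw on five structural formulas:
\begin{align}
  \E[G\mid X]&=r(X), \label{eq:s1}\\
  m(X)&=\mu(X)+\tau r(X), \label{eq:s2}\\
  \E[R\mid G,p,X]&=\tau(G-r(X)), \label{eq:s3}\\
  \E[Y\mid p,X]&=\mu(X)+\tau p, \label{eq:s4}\\
  \E[R\mid p,X]&=\tau a. \label{eq:s5}
\end{align}

The original proof establishes \eqref{eq:s1}--\eqref{eq:s3} in its two
lemmas. It then verifies the three equalities
$\E[zR]=\tau\E[z(G-r(X))]=\tau\E[za]=2\tau\Vs$, for six identities in all.
Remark~3 of that paper shortens the last step and keeps the lemmas.

The regression route starts from \eqref{eq:s4}, which is equation~(5) of
\citet{kurbucz2026c}.\footnote{Our comparison is with the reduction in the
main text of that paper, completed by the usual partialling-out. We have not
examined the proof in its supplement. Its main text also states the vector
form of \eqref{eq:s3} as a lemma.} Conditioning on $X$ gives \eqref{eq:s2},
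and subtracting gives \eqref{eq:s5}. It remains to verify
$\E[zR]=\tau\E[za]=2\tau\Vs$, for five identities in all.

One could also build a proof on the formula of \citet{elzayn2023}. This would
mean deriving that formula, applying it under a regular conditional law given
$X=x$, checking that its remainder vanishes, and treating separately the
values of $x$ at which its denominator is zero.

By comparison, \eqref{eq:chain} has three identities, and a single
computation proves the two that are not a definition. No remainder has to be
evaluated, and there are no cases. Since step counts depend on how an argument
is divided, we also record a difference that does not.

\begin{proposition}[The structural formulas are not needed]
\label{prop:example}
There is a law of $(Y,X,p,G)$ satisfying Assumptions~\ref{ass:mean},
\ref{ass:var} and~\ref{ass:int} under which all three equalities
in~\eqref{eq:chain} hold and each of \eqref{eq:s1}--\eqref{eq:s5} fails.
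\end{proposition}

The example is in Appendix~\ref{app:example}. It shows that~\eqref{eq:chain}
implies none of the formulas on which the two earlier routes rest. The example
necessarily violates Assumption~\ref{ass:cal}, but its calibration error is
uncorrelated with the score. That such an error leaves the moment identity
intact agrees with the bias formula of
\citet[Proposition~4(c)]{kurbucz2026a}.

\section{Conclusion}
\label{sec:conclusion}
\noindent
The moment identity rests on one fact: given the covariates, the score is
uncorrelated with both the outcome error $Y-\mu(X)-\tau G$ and the membership
error $G-p$. Using this fact directly proves the identification theorem
without solving the model for any regression function. The other results of
\citet{kurbucz2026a}, on the boundary $\Vs=0$, inference and sensitivity, are
separate statements and are not reproved here.

\appendix
\renewcommand{\thesection}{A}
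\renewcommand{\thesubsection}{A.\arabic{subsection}}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\noindent
\textit{Part (a).}
Take either $U=Y-\mu(X)-\tau G$ and $W=(G,p,X)$, or $U=G-p$ and $W=(p,X)$.
By Assumptions~\ref{ass:mean}, \ref{ass:cal} and~\ref{ass:int}, in both cases
$U$ is an integrable variable minus its conditional mean given $W$. Since $W$
includes $p$ and $X$, and $p-r(X)$ is bounded, \eqref{eq:cov} and the tower
property give
\[
  \Cov(p,U\mid X)=\E\bigl[(p-r(X))\,\E[U\mid W]\bigm| X\bigr]=0 .
\]
As $\Cov(p,\mu(X)\mid X)=0$, the two choices of $U$ give the second and third
equalities of~\eqref{eq:chain}. The first holds because its left side is, by
definition, $\Cov(2p-1,Y\mid X)$. Now take expectations in~\eqref{eq:chain}.

\smallskip\noindent
\textit{Part (b).}
Divide by $2\Vs>0$. The numerator and the denominator depend only on the law
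of $(Y,X,p)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:example}}
\label{app:example}

\noindent
Let $X$ be constant and let $p$ be uniform on $\{\frac14,\frac12,\frac34\}$.
Let $\Pbb(G=1\mid p)$ equal $\frac14,\frac34,\frac34$ at these three points,
and set $Y=G$. Assumptions~\ref{ass:mean} and~\ref{ass:int} hold with $\mu=0$
and $\tau=1$. We have $r=\frac12$, $\Vs=\Var(p)=\frac1{24}>0$ and
\[
  \Cov(p,Y)=\Cov(p,G)
  =\tfrac13\bigl(-\tfrac14\cdot\tfrac14+\tfrac14\cdot\tfrac34\bigr)
  =\tfrac1{24}.
\]
Thus all three equalities in~\eqref{eq:chain} hold.

On the other hand, $m=\E[G]=\frac7{12}\neq\frac12$, so \eqref{eq:s1}
and~\eqref{eq:s2} fail. Since $R=G-\frac7{12}\neq G-\frac12$, \eqref{eq:s3}
fails too. On the event $\{p=\frac12\}$ we have $\E[Y\mid p]=\frac34\neq p$
and $\E[R\mid p]=\frac16\neq0=a$, so \eqref{eq:s4} and~\eqref{eq:s5}
fail.\hfill$\square$

\end{document}
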